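# MARGINAL VALUES AND THE NEGATIVE SPECTRUM OF THE LAGRANGIAN HESSIAN

Claude

*Autonomous unpublished manuscript*

At a calm local solution of a $\mathscr C^2$ program with $m$ constraints, every multiplier vector may give a Lagrangian Hessian with negative eigenvalues on the subspace tangent to the active constraints. It is known that some multiplier vector gives at most $m$ of them. We show that for some multiplier vector their squares add up to at most $16\log 2m$, the unit being the calmness modulus times the largest constraint curvature. If the solution is global and the optimal value function is Lipschitz, the same holds, with the Lipschitz constant as modulus, for a subgradient that bounds the marginal value in a prescribed direction. The worst-case size of the $k$th negative eigenvalue is determined up to absolute constants for every $k\le 8\lfloor m/9\rfloor$. Finally, under the Mangasarian–Fromovitz condition, the second-order sufficient condition with direction-dependent multipliers can be tested to any fixed normalized accuracy by a number of semidefinite problems polynomial in $m$.

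*Key words:* Second-Order Conditions, Marginal Values, Lagrange Multipliers, Morse Index, Nonconvex Quadratic Systems.

## 1. Introduction

Let $f_0,\dots,f_m$ be $\mathscr C^2$ functions on $\mathbf R^n$, with $m\ge1$. We study the problems

$$(\mathrm P_u)\qquad \text{minimize } f_0(x)\quad\text{subject to}\quad f_i(x)+u_i\ \begin{cases}\le0,& i=1,\dots,s,\\ =0,& i=s+1,\dots,m.\end{cases}$$

Write $p(u)$ for the optimal value, $F(u)$ for the feasible set and $X(u)$ for the set of optimal solutions. For $x\in F(u)$, let $I(u,x)$ be the set of active indices, and put

$$l(x,y)=f_0(x)+\sum_{i=1}^m y_if_i(x),$$

$$K^1(u,x)=\{y\mid \nabla_xl(x,y)=0,\ \ y_i\ge0\text{ for }i\le s,\ \ y_i=0\text{ for }i\notin I(u,x)\},$$

$$Z(u,x)=\{w\mid \nabla f_i(x)\cdot w=0\text{ for all }i\in I(u,x)\}.$$

We say that $(\mathrm P_u)$ is *calm at $x$ with modulus $r$* if

$$f_0(x')\ge f_0(x)-r|u'-u|_\infty\quad\text{for all }(u',x')\text{ near }(u,x)\text{ with }x'\in F(u').\tag{1.1}$$

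Such an $r\ge0$ exists at every local solution satisfying the Mangasarian–Fromovitz condition, and at every $x\in X(u)$ when $p$ is Lipschitz near $u$.

For a symmetric operator $A$ on a Euclidean space, $\|A\|$ is the operator norm, $\|A\|_2$ is the Frobenius norm, and $A[w]=w\cdot Aw$. The absolute values of the negative eigenvalues of $A$, followed by zeros, are denoted by $\sigma_1(A)\ge\sigma_2(A)\ge\cdots$. Let $H_i$ be the operator on $Z(u,x)$ defined by the restriction of the form $\nabla^2f_i(x)$, and set

$$H(y)=H_0+\sum_{i=1}^m y_iH_i,\qquad \kappa=\max_{i\in I(u,x)}\|H_i\|,\tag{1.2}$$

with $\kappa=0$ if no constraint is active.

The classical second-order condition asks for $y\in K^1(u,x)$ with $H(y)$ positive semidefinite. It can fail under the Mangasarian–Fromovitz condition [2]. It is restored by assumptions on the rank of the constraint gradients or the dimension of the multiplier set; see [5, 17] and the recent preprint [9]. Without such assumptions one has the following fact.

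**Theorem 1** (Rockafellar [21, Theorem 8]). *If $(\mathrm P_u)$ is calm at the local solution $x$, there is a $y\in K^1(u,x)$ for which $H(y)$ is positive semidefinite on a subspace of $Z(u,x)$ of dimension at least $n-m$. In particular $\sigma_{m+1}(H(y))=0$.*

The subspace is a limit of kernels of the active constraint Jacobian at nearby points. The multiplier vectors that admit such a subspace form Rockafellar's set $K^2(u,x)$. Related index bounds are due to Agrachev [1] and Arutyunov [4].

Theorem 1 gives no control of $\sigma_1,\dots,\sigma_m$, and its index bound is empty when $m\ge\dim Z(u,x)$. The alternative theory of Levitin, Milyutin and Osmolovskii [16] and Ioffe [15] is sharper, but it lets $y$ vary with the direction $w$. This leaves the question of how close a *single* multiplier vector can come to satisfying the classical condition.

We prove that under (1.1) some $y\in K^1(u,x)$ satisfies

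$$\sum_{j\ge1}\sigma_j(H(y))^2\le16\,r^2\kappa^2\log 2m.\tag{1.3}$$

Neither $n$ nor the Hessian of the objective enters this bound. For this $y$ at most $16\epsilon^{-2}\log2m$ eigenvalues lie below $-\epsilon r\kappa$. Thus at any fixed tolerance the $m$ exceptional directions of Theorem 1 are reduced to $O(\log m)$. Moreover (1.3), unlike membership in $K^2(u,x)$, is a convex restriction on $y$.

We also show that the worst-case value of $\min_y\sigma_k(H(y))$ is, up to absolute constants,

$$r\kappa\,\min\Big\{1,\ \sqrt{k^{-1}\log(em/k)}\Big\}\qquad\text{for }1\le k\le8\lfloor m/9\rfloor.\tag{1.4}$$

It is zero for $k>m$ by Theorem 1.

Section 2 identifies the multiplier sets to which the method applies, including sets of subgradients of $p$. The upper estimates are proved in Section 3 and the matching examples are built in Section 4. Section 5 develops the approximate test for the sufficient condition of [15, 16], together with a consequence for nonconvex quadratic inequalities.

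Several tools come from elsewhere. Random rounding of a semidefinite relaxation with a logarithmic loss goes back to Nemirovski, Roos and Terlaky [19]. The closest earlier results of that kind are the approximate S-lemma [7] and the bounds of He, Luo, Nie and Zhang [14]. These estimate ratios of optimal values, and their data-independent versions allow at most one indefinite constraint. The regularization used for (1.4) is modelled on Spencer's discrepancy theorem [22] and its treatment by Pesenti and Vladu [20]. Enumeration over a small eigenspace, used in Section 5, is a device known from Arora, Barak and Steurer [3].

The results have some limits. The estimates concern $Z(u,x)$, not the whole critical cone. The vector satisfying (1.3) is not claimed to lie in $K^2(u,x)$, and the vector giving the upper bound in (1.4) may depend on $k$. For $8\lfloor m/9\rfloor<k\le m$ we have only the upper bound.

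## 2. Multiplier sets that cover the tangent subspace

Call a set $Y\subset K^1(u,x)$ *covering* if it is nonempty, compact and convex, and

$$\max_{y\in Y}H(y)[w]\ge0\quad\text{for every }w\in Z(u,x).\tag{2.1}$$

The two propositions below are variants of the direction-by-direction results of Ioffe [15] and Gollan [12]. We include the proofs because the bounds on $y$ matter.

**Proposition 1.** *If $(\mathrm P_u)$ is calm at $x$ with modulus $r$, then $\{y\in K^1(u,x)\mid |y|_1\le r\}$ is covering.*

**Proof.** Let $w\in Z(u,x)$. After a change of sign, $\nabla f_0(x)\cdot w\le0$. For $z\in\mathbf R^n$ and $t>0$ put

$$x_t=x+\sqrt t\,w+tz,\qquad b_i(z)=\nabla f_i(x)\cdot z+\tfrac12H_i[w].$$

Then $f_0(x_t)\le f_0(x)+tb_0(z)+o(t)$, and $f_i(x_t)+u_i=tb_i(z)+o(t)$ for active $i$.

Let $D$ consist of the vectors with $|y|_1\le r$ that obey the sign and complementarity conditions in the definition of $K^1(u,x)$. Apply (1.1) at $x_t$, with $u'$ as close to $u$ as feasibility allows. Dividing by $t$ and letting $t\to0$ gives

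$$\max_{y\in D}\Big\{b_0(z)+\sum_iy_ib_i(z)\Big\}\ge0\quad\text{for all }z.$$

Since $D$ is compact and convex, the minimax theorem provides one $y\in D$ for which the expression in braces is nonnegative for all $z$. Hence $\nabla_xl(x,y)=0$ and $H(y)[w]\ge0$. ∎

Let $\partial p(u)$ be Clarke's subgradient set [8], and define the upper marginal value

$$p^+(u;h)=\limsup_{t\to0^+}\,[p(u+th)-p(u)]/t.$$

**Proposition 2.** *Suppose $p$ is finite and Lipschitz near $u$. For every $x\in X(u)$ and $h\in\mathbf R^m$, the set*

$$Y_h=\{y\in\partial p(u)\cap K^1(u,x)\mid y\cdot h\ge p^+(u;h)\}$$

*is covering.*

**Proof.** The set is compact and convex. Take $w\in Z(u,x)$, again with $\nabla f_0(x)\cdot w\le0$. Let $\theta\ge0$ and $z\in\mathbf R^n$. Let $c\in\mathbf R^m$ have $c_i\le0$ for active inequalities and $c_i=0$ for equalities. Put

$$x_t=x+\sqrt{\theta t}\,w+tz,\qquad b_i=\nabla f_i(x)\cdot z+\tfrac12\theta H_i[w]\quad\text{for }i\in\{0\}\cup I(u,x).$$

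Set $b_i=0$ for inactive $i$, and $b=(b_1,\dots,b_m)$. Define $u^t_i=-f_i(x_t)+tc_i$ for active $i$ and $u_i^t=u_i+tc_i$ otherwise.

For small $t>0$ we have $x_t\in F(u^t)$, so $p(u^t)\le p(u)+tb_0+o(t)$. Also

$$u+th=u^t+t(h+b-c)+o(t).$$

Clarke's directional derivative is the support function of $\partial p(u)$. Therefore

$$p^+(u;h)\le\max_{y\in\partial p(u)}\{b_0+y\cdot(h+b-c)\}.$$

The expression in braces is affine in $(\theta,z,c)$, which ranges over a convex cone. By the minimax theorem, one $y\in\partial p(u)$ satisfies the inequality for all $(\theta,z,c)$. Varying $c$ and $z$ shows that $y\in K^1(u,x)$. Letting $\theta\to\infty$ gives $H(y)[w]\ge0$. The choice $(\theta,z,c)=0$ gives $y\cdot h\ge p^+(u;h)$. ∎

## 3. Estimates for the negative spectrum

We write $\langle A,S\rangle=\operatorname{tr}AS$, and $A\succeq B$ if $A-B$ is positive semidefinite. The positive part of $S$ is $S_+$. The first proposition is a standard Gaussian estimate.

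**Proposition 3.** *Let $A_1,\dots,A_m$ be symmetric with $\|A_i\|\le1$, let $\zeta$ be a centered Gaussian vector with covariance $S$, and let $\Lambda\ge\log2m$. Then*

$$\mathbf E\max_i\big|A_i[\zeta]-\langle A_i,S\rangle\big|\le2\sqrt\Lambda\,\|S\|_2+2\Lambda\|S\|.\tag{3.1}$$

**Proof.** Assume $S\ne0$. Each of the $2m$ variables $\pm(A_i[\zeta]-\langle A_i,S\rangle)$ has the law of $\sum_j\mu_j(\gamma_j^2-1)$, where the $\gamma_j$ are independent standard normal variables and the $\mu_j$ are the eigenvalues of $\pm S^{1/2}A_iS^{1/2}$. We have

$$|\mu_j|\le\|S\|,\qquad \sum_j\mu_j^2=\operatorname{tr}(A_iSA_iS)\le\|S\|_2^2.$$

Since $-a-\frac12\log(1-2a)\le a^2/(1-2|a|)$ for $|a|<\frac12$, the logarithm of each moment generating function is at most $t^2\|S\|_2^2/(1-2t\|S\|)$ for $0<2t\|S\|<1$. By Jensen's inequality, the left side of (3.1) is at most

$$\frac\Lambda t+\frac{t\|S\|_2^2}{1-2t\|S\|}.$$

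Take $1/t=2\|S\|+\|S\|_2/\sqrt\Lambda$. ∎

**Proposition 4.** *Let $A_0,\dots,A_m$ be symmetric operators on a Euclidean space $E$, with $\|A_i\|\le1$ for $i\ge1$, and put $A(y)=A_0+\sum_{i\ge1}y_iA_i$. Let $Y$ be a nonempty compact convex subset of $\{y\mid|y|_1\le1\}$ such that*

$$\max_{y\in Y}A(y)[w]\ge0\quad\text{for all }w\in E.\tag{3.2}$$

*Then every $y\in Y$ has $\sigma_1(A(y))\le2$, and:*

(a) *some $y\in Y$ has $\sum_j\sigma_j(A(y))^2\le16\log2m$;*

(b) *for each $k=1,\dots,m$, some $y\in Y$ has $\sigma_k(A(y))\le8\sqrt{k^{-1}\log(4m/k)}$.*

**Proof.** For $y,y'\in Y$ we have $\|A(y)-A(y')\|\le2$. Together with (3.2), this gives $A(y)\succeq-2I$ for all $y\in Y$.

(a) Let $\Lambda=\log2m$. For any symmetric $A$,

$$\Big(\sum_j\sigma_j(A)^2\Big)^{1/2}=\max\{-\langle A,S\rangle\mid S\succeq0,\ \|S\|_2\le1\}.$$

By the minimax theorem it is enough to show, for each such $S$, that

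$$\max_{y\in Y}\langle A(y),S\rangle\ge-4\sqrt\Lambda.\tag{3.3}$$

Put $\theta=1/(2\sqrt\Lambda)$, $S_1=(S-\theta I)_+$ and $S_2=S-S_1$. The inequality $(\xi-\theta)_+\le\xi^2/(4\theta)$ gives $\operatorname{tr}S_1\le\frac12\sqrt\Lambda$. Hence

$$\langle A(y),S_1\rangle\ge-\sqrt\Lambda\quad\text{for all }y\in Y.\tag{3.4}$$

Let $\zeta$ be a centered Gaussian vector with covariance $S_2$. By (3.2),

$$0\le\max_{y\in Y}\langle A(y),S_2\rangle+\big(A_0[\zeta]-\langle A_0,S_2\rangle\big)+\max_{i\ge1}\big|A_i[\zeta]-\langle A_i,S_2\rangle\big|.$$

The middle term has mean zero. As $\|S_2\|_2\le1$ and $\|S_2\|\le\theta$, Proposition 3 bounds the mean of the last term by $3\sqrt\Lambda$. Thus $\max_Y\langle A(y),S_2\rangle\ge-3\sqrt\Lambda$, and (3.4) yields (3.3).

(b) Now let $\Lambda=\log(4m/k)$. Let $\psi$ be the even $\mathscr C^2$ function with $\psi(0)=\psi'(0)=0$ and

$$\psi''(t)=\frac1{|t|+1/m}-\frac1{|t|+4/k}>0.$$

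Integration gives $|\psi'|\le\Lambda$. Hence $R(y)=\sum_i\psi(y_i)$ satisfies $0\le R\le\Lambda$ on $Y$. Since $4/k-1/m\ge3/k$, we also have

$$1/\psi''(t)\le2(|t|+1/m)\quad\text{when }|t|\le2/k.\tag{3.5}$$

Fix $\epsilon>0$ and consider the continuous function

$$G(w)=\epsilon|w|^2+\max_{y\in Y}\{A(y)[w]-R(y)\}.$$

By (3.2), $G(w)\ge\epsilon|w|^2-\Lambda$, while $G(0)\le0$. So $G$ has a global minimizer $w$, and

$$|w|^2\le\Lambda/\epsilon.\tag{3.6}$$

Let $y$ attain the maximum at $w$. We claim that

$$A(y)[v]+\epsilon|v|^2+2\sum_{i=1}^m\frac{(v\cdot A_iw)^2}{\psi''(y_i)}\ge0\quad\text{for all }v\in E.\tag{3.7}$$

Fix $v$, let $y^t$ attain the maximum at $w+tv$, and put $d=y^t-y$. Optimality of $y$ on the convex set $Y$ gives $\sum_id_i(A_i[w]-\psi'(y_i))\le0$. By Taylor's formula there are $\eta_i$ between $y_i$ and $y_i^t$ such that

$$\big(A(y^t)[w]-R(y^t)\big)-\big(A(y)[w]-R(y)\big)\le-\tfrac12\sum_i\psi''(\eta_i)d_i^2.$$

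The inequality $G(w+tv)\ge G(w)$ therefore implies

$$0\le-\tfrac12\sum_i\psi''(\eta_i)d_i^2+2t\,v\cdot(A(y^t)+\epsilon I)w+t^2(A(y^t)+\epsilon I)[v].\tag{3.8}$$

Since $\psi''$ has a positive minimum on $[-1,1]$, it follows that $d\to0$ as $t\to0$.

Let $t$ tend to zero with a sign for which $t\,v\cdot(A(y)+\epsilon I)w\le0$. The first two terms on the right of (3.8) then add up to at most

$$\sum_i\Big(-\tfrac12\psi''(\eta_i)d_i^2+2td_i\,v\cdot A_iw\Big)\le2t^2\sum_i\frac{(v\cdot A_iw)^2}{\psi''(\eta_i)}.$$

Divide by $t^2$ and pass to the limit to obtain (3.7).

The set $J=\{i\mid|y_i|>2/k\}$ has fewer than $k/2$ elements. The other indices contribute to (3.7) the positive semidefinite form

$$M[v]=2\sum_{i\notin J}(v\cdot A_iw)^2/\psi''(y_i).$$

By (3.5) and (3.6), $\operatorname{tr}M\le8|w|^2\le8\Lambda/\epsilon$. So fewer than $k/2$ eigenvalues of $M$ exceed $16\Lambda/(\epsilon k)$.

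Consider the vectors $v$ orthogonal to the corresponding eigenvectors and to $A_iw$ for all $i\in J$. They form a subspace of codimension less than $k$, on which (3.7) gives

$$A(y)[v]\ge-\Big(\epsilon+\frac{16\Lambda}{\epsilon k}\Big)|v|^2.$$

Take $\epsilon=4\sqrt{\Lambda/k}$ and apply the Courant–Fischer formula. ∎

We can now state the necessary conditions. Define

$$K_r^*(u,x)=\Big\{y\in K^1(u,x)\ \Big|\ |y|_1\le r,\ \ \sum_j\sigma_j(H(y))^2\le16r^2\kappa^2\log2m\Big\}.\tag{3.9}$$

The last inequality says that $H(y)+B\succeq0$ for some symmetric $B$ with $\|B\|_2\le4r\kappa\sqrt{\log2m}$. Hence $K_r^*(u,x)$ is compact and convex, and its nonemptiness is a single semidefinite feasibility problem.

**Theorem 2.** *Suppose $(\mathrm P_u)$ is calm at $x$ with modulus $r$. Then $K^*_r(u,x)\ne\emptyset$, and every $y$ in this set has $\sigma_1(H(y))\le2r\kappa$. Moreover, for each $k=1,\dots,m$ there is a $y\in K^1(u,x)$ with $|y|_1\le r$ and*

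$$\sigma_k(H(y))\le r\kappa\min\Big\{2,\ 8\sqrt{k^{-1}\log(4m/k)}\Big\}.\tag{3.10}$$

**Proof.** Let $Y$ be the covering set of Proposition 1. If $r\kappa=0$, then $H(y)$ is constant on $Y$ and hence positive semidefinite by (2.1). Otherwise apply Proposition 4 on $E=Z(u,x)$ to the set $r^{-1}Y$. Take $A_0=H_0/(r\kappa)$, $A_i=H_i/\kappa$ for active $i$, and $A_i=0$ for inactive $i$. ∎

For inequality constraints there is a version with no qualification at all.

**Corollary.** *Let $s=m$, let $x$ be any local solution of $(\mathrm P_u)$, and let $\kappa'=\max_{0\le i\le m}\|\nabla^2f_i(x)\|$. There are numbers $y_0,\dots,y_m\ge0$ with sum $1$, vanishing for inactive constraints, such that $\sum_iy_i\nabla f_i(x)=0$ and the restriction $H$ of $\sum_iy_i\nabla^2f_i(x)$ to $Z(u,x)\cap\nabla f_0(x)^\perp$ satisfies*

$$\sum_j\sigma_j(H)^2\le16\kappa'^2\log(2m+2).$$

**Proof.** Consider the problem of minimizing $t$ over $(x',t)$ subject to $f_0(x')-f_0(x)\le t$ and $f_i(x')+u_i\le t$ for $i=1,\dots,m$. The largest of the left sides is nonnegative for $x'$ near $x$, so this problem is calm at $(x,0)$ with modulus $1$. Apply Theorem 2, noting that restriction to a smaller subspace does not increase any $\sigma_j$. ∎

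**Example.** For $\alpha>0$, minimize $t-\alpha|w|^2$ over $(w,t)\in\mathbf C^J\times\mathbf R$ subject to

$$\pm\operatorname{Re}(w_j^2)\le t,\qquad\pm\operatorname{Im}(w_j^2)\le t\qquad(j=1,\dots,J).$$

The Mangasarian–Fromovitz condition holds at the origin, and $K^1$ is the unit simplex in $\mathbf R^{4J}$. Wherever all $w_j\ne0$, the constraint gradients span the whole space. Hence $K^2=K^1$, and the condition $K^2\ne\emptyset$ holds for every $\alpha$.

If the origin is a local solution, the problem is calm there with $r=1$, and $\kappa=2$. On each coordinate plane $H(y)$ is $-2\alpha I$ plus a traceless operator, so it has an eigenvalue at most $-2\alpha$. Theorem 2 therefore excludes optimality as soon as $\alpha>4\sqrt{J^{-1}\log8J}$.

The same argument restricts the multiplier vectors needed to estimate marginal values.

**Theorem 3.** *Suppose $p$ is finite and Lipschitz near $u$, with constant $r$ for the norm $|\cdot|_\infty$. Then for every $x\in X(u)$ the set $\partial p(u)\cap K^*_r(u,x)$ is nonempty, and*

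$$p^+(u;h)\le\max\{y\cdot h\mid y\in\partial p(u)\cap K_r^*(u,x)\}\quad\text{for all }h\in\mathbf R^m.\tag{3.11}$$

*For each $h$ and each $k=1,\dots,m$ there is also a $y\in\partial p(u)\cap K^1(u,x)$ that satisfies (3.10) and $y\cdot h\ge p^+(u;h)$.*

**Proof.** Every $y\in\partial p(u)$ has $|y|_1\le r$. Repeat the proof of Theorem 2 with the covering set $Y_h$ of Proposition 2. ∎

Estimate (3.11) sharpens the upper bound of Gauvin and Tolle [11], in which $y$ ranges over all of $K^1(u,x)$. Under the inf-boundedness assumption of [21], the Lipschitz hypothesis follows if the Mangasarian–Fromovitz condition holds on $X(u)$ [10]. It also follows from the weaker second-order qualification in [21, Corollary to Theorem 6].

## 4. Sharpness of the estimates

We use the $\epsilon$-net theorem [18, Theorem 10.2.4] in the following form. Given a probability measure on $\mathbf R^N$ and $q\ge2$, there is a set of at most $C(N+1)q\log q$ points of its support that meets every half-space of measure at least $1/q$. Here $C$ is an absolute constant.

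**Proposition 5.** *There is an absolute constant $C_1$ with the following property. If $1\le N\le m$, there is an integer $L\ge1$ with $\log(m/N)\le2C_1L$ such that, for every partition of the coordinates of $\mathbf R^N$ into $L$ possibly empty groups, one can find $a_1,\dots,a_m\in[-1,1]^N$ satisfying*

$$\max_i|a_i\cdot z|\ge\tfrac12\sum_{g=1}^L|z_g|\quad\text{for all }z\in\mathbf R^N.\tag{4.1}$$

*Here $z_g$ is the part of $z$ in group $g$, and $|z_g|$ is its Euclidean norm.*

**Proof.** Let $a$ be uniformly distributed on $\{-1,1\}^N$. The variable $a_g\cdot z_g$ is symmetric, with second moment $|z_g|^2$ and fourth moment at most $3|z_g|^4$. By the Paley–Zygmund inequality it is at least $\frac12|z_g|$ with probability at least $3/32>1/11$. The groups are independent, so the half-space

$$\Big\{a\ \Big|\ a\cdot z\ge\tfrac12\sum_g|z_g|\Big\}$$

has measure at least $11^{-L}$.

By the $\epsilon$-net theorem, at most $Ne^{C_1L}$ sign vectors suffice to meet all these half-spaces, for a suitable absolute $C_1>0$. If $m\ge Ne^{C_1}$, take $L=\lfloor C_1^{-1}\log(m/N)\rfloor$.

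If $m<Ne^{C_1}$, take $L=1$ and use the $N$ vectors with entries

$$a_{ij}=\cos(2\pi ij/N-\pi/4).$$

They are orthogonal and have squared length $N/2$, so $\max_i|a_i\cdot z|\ge|z|/\sqrt2$.

In either case $\log(m/N)\le2C_1L$, and the list can be completed with zero vectors. ∎

**Theorem 4.** *There is an absolute constant $c>0$ with the following property. Let $1\le k\le8\lfloor m/9\rfloor$, and let*

$$1\ge\tau_1\ge\dots\ge\tau_k>0,\qquad\sum_j\tau_j^2\le\log(em/k).\tag{4.2}$$

*Then there are quadratic forms $f_0,\dots,f_m$ on $\mathbf R^n$, where $n=16\lceil k/8\rceil$, with $\|\nabla^2f_i\|\le1$ for $i\ge1$, such that*

$$f_0(x)+\max_{i\ge1}|f_i(x)|>0\quad\text{for all }x\ne0,\tag{4.3}$$

*and*

$$\sigma_j\big(\nabla^2_xl(0,y)\big)\ge c\,\tau_j\quad\text{for all }y\in\mathbf R^m\text{ and }j=1,\dots,k.\tag{4.4}$$

**Proof.** Identify $\mathbf R^8$ with the octonions, and let $\chi:\mathbf R^{16}\to\mathbf R^9$ be the Hopf map

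$$\chi(\xi,\eta)=(2\xi\eta,\ |\xi|^2-|\eta|^2).$$

We need two of its properties. First, $|\chi(v)|=|v|^2$. Second, every linear combination of its components is nonpositive on one of the two 8-dimensional subspaces $\{\xi=0\}$ and $\{\eta=0\}$.

Let $J=\lceil k/8\rceil$ and $N=9J$, so that $N\le m$ and $N\le9k$. For $x=(x_1,\dots,x_J)$ with $x_j\in\mathbf R^{16}$, put

$$Q(x)=(\chi(x_1),\dots,\chi(x_J))\in\mathbf R^N,\qquad\theta_j=\tau_{8j-7}.$$

With $L$ from Proposition 5 and $C_2=4+2C_1$,

$$\sum_j\theta_j^2\le\log(9e)+\log(m/N)\le C_2L.$$

Give block $j$ the weight $\theta_j^2\le1$. Distribute the blocks among $L$ groups by placing each in a currently lightest group. Every group then has total weight at most $C_2+1$.

Choose $a_1,\dots,a_m$ as in Proposition 5 for this partition. Put $c=1/(12\sqrt{C_2+1})$ and

$$f_i(x)=\tfrac16a_i\cdot Q(x)\quad(i\ge1),\qquad f_0(x)=-\tfrac c2\sum_j\theta_j|x_j|^2.$$

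Each block of $a_i$ has length at most $3$. Hence $|f_i(x)|\le\frac12|x|^2$, which means $\|\nabla^2f_i\|\le1$.

The Cauchy–Schwarz inequality within each group, followed by (4.1), gives

$$c\sum_j\theta_j|x_j|^2\le c\sqrt{C_2+1}\sum_g|Q(x)_g|\le\max_{i\ge1}|f_i(x)|.$$

This proves (4.3).

Finally, fix $y\in\mathbf R^m$. The form $\sum_{i\ge1}y_if_i$ is block diagonal, and in block $j$ it is nonpositive on an 8-dimensional subspace $V_j$. Thus

$$\nabla_x^2l(0,y)[v]\le-c\,\theta_j|v|^2\quad\text{for }v\in V_1\oplus\dots\oplus V_j.$$

It follows that $\sigma_{8j}(\nabla_x^2l(0,y))\ge c\,\tau_{8j-7}$ for each $j\le J$, which implies (4.4). ∎

By (4.3), the problem of minimizing $f_0$ subject to $f_1=\dots=f_m=0$ is calm at the origin with $r=1$. It has $\kappa\le1$ and $Z(0,0)=\mathbf R^n$.

**Corollary.** *Consider all $\mathscr C^2$ programs with $m\ge9$ constraints, in any number of variables, and all points at which they are calm with $r\kappa\le1$. Up to absolute constant factors,*

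$$\sup\ \inf_{y\in K^1(u,x)}\sum_j\sigma_j(H(y))^2\ \asymp\ \log m,$$

*and, for $1\le k\le8\lfloor m/9\rfloor$,*

$$\sup\ \inf_{y\in K^1(u,x)}\sigma_k(H(y))\ \asymp\ \min\Big\{1,\sqrt{k^{-1}\log(em/k)}\Big\}.$$

**Proof.** The upper bounds follow from Theorem 2. For the second lower bound, use Theorem 4 with every $\tau_j$ equal to the right side. The first follows from the same choice with $k=\lceil\sqrt m\,\rceil$. ∎

**Remark.** Degenerate equality constraints are not essential here. One may instead minimize $f_0(x)+t$ subject to the $2m$ inequalities $\pm f_i(x)\le t$. That problem satisfies the Mangasarian–Fromovitz condition, is calm at its unique solution with $r=1$, and still has (4.4) for every multiplier vector.

Theorem 4 also explains why the sum of squares is the appropriate measure. For $m\ge9$, consider nonincreasing nonnegative sequences with at most $\sqrt m$ nonzero terms. Every such sequence with $\tau_1\le1$ and $\sum_j\tau_j^2\le\frac12\log m$ is, after multiplication by $c$, a lower bound for the negative spectrum of every multiplier vector in some program. Within this range, the bounds on $\sigma_1$ and $\sum_j\sigma_j^2$ in Theorem 2 can therefore be improved only by constant factors.

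## 5. An approximate test for the sufficient condition

In the proof of Proposition 4(a), a matrix without large eigenvalues was replaced by a random direction at small cost. We now deal with the large eigenvalues by enumeration. Only $O(\epsilon^{-2}\log m)$ dimensions need be enumerated along any branch.

The measure of work is the number of convex–concave semidefinite problems solved. These problems, and the accompanying eigenvalue computations, are taken to be solved exactly. We make no claim about bit complexity or practical efficiency.

**Theorem 5.** *Let $A_1,\dots,A_m$ be symmetric operators on a Euclidean space $E$, and let $g_1,\dots,g_m\in E$, with $\|A_i\|\le1$ and $|g_i|\le1$. Let $Y\subset\{y\mid|y|_1\le1\}$ be a nonempty polytope given by linear inequalities, and put*

$$\Phi(w)=\max_{y\in Y}\sum_iy_iA_i[w].$$

*For $0<\epsilon\le1$ there is a deterministic procedure that solves at most*

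$$(4m)^{2500\,\epsilon^{-2}\log(300/\epsilon)}\tag{5.1}$$

*semidefinite problems, each of size polynomial in the data, and correctly reaches one of the following conclusions:*

(a) *$\Phi(w)>0$ for every $w\ne0$ with $g_i\cdot w\le0$ for all $i$;*

(b) *there is a unit vector $w$ with $\Phi(w)\le\epsilon$ and $g_i\cdot w\le\epsilon$ for all $i$.*

*In case* (b) *it supplies a Gaussian distribution whose normalized samples have these properties with probability at least $\frac12$.*

**Proof.** Put $\Lambda=\log4m$, $\rho=\epsilon/50$ and $\delta=\rho^2/\Lambda$. Let $P_V$ denote orthogonal projection onto a subspace $V$.

*The procedure.* We explore a tree whose nodes are pairs $(V,a)$ with $a\in V$. The root is $(\{0\},0)$. At a node, let $\mathscr R$ be the compact convex set of pairs $(z,S)$ satisfying

$$\begin{gathered}S\succeq zz^T,\qquad\operatorname{tr}S=1,\qquad\max_{y\in Y}\sum_iy_i\langle A_i,S\rangle\le0,\\ g_i\cdot z\le0\ \text{ for all }i,\qquad\langle P_V,S\rangle-2a\cdot z+|a|^2\le\rho.\end{gathered}\tag{5.2}$$

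Schur complements and linear programming duality express (5.2) as a semidefinite system of polynomial size. If $\mathscr R=\emptyset$, the node is a leaf. Otherwise find a saddle point $((z,S),P)$ of

$$\nu=\min_{(z,S)\in\mathscr R}\ \max_{0\preceq P\preceq P_{V^\perp}}\ \{\langle P,S\rangle-\delta\operatorname{tr}P\}.\tag{5.3}$$

If $\nu\le\rho$, stop with conclusion (b).

If $\nu>\rho$, order an orthonormal eigenbasis of $P$ in $V^\perp$ by decreasing eigenvalue, and let $V_k$ be the span of its first $k$ vectors. The children of the node are the pairs

$$(V\oplus V_k,\ a+b),$$

where $1\le k\le\dim V^\perp$, $\dim V+k\le1/\delta$, and $b$ runs through a $\rho$-net for the unit ball of $V_k$ with at most $(3/\rho)^k$ points. Such a net is obtained from the cubic lattice of spacing $2\rho/\sqrt k$. If the tree is exhausted, stop with conclusion (a).

*The count.* The integer $j$ has $2^{j-1}$ ordered decompositions into positive integers. Hence at most $2^{j-1}(3/\rho)^j$ nodes have $\dim V=j\ge1$. The whole tree has at most $(6/\rho)^{1/\delta}$ nodes, which is the number (5.1).

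*Correctness of* (a). Suppose a unit vector $w$ has $\Phi(w)\le0$ and $g_i\cdot w\le0$ for all $i$. Call a node *compatible* if

$$|P_Vw|^2\ge\delta\dim V,\qquad|P_Vw-a|^2\le\rho|P_Vw|^2.\tag{5.4}$$

The root is compatible. At a compatible node $(w,ww^T)\in\mathscr R$. Unless the procedure stops there, the saddle point property gives $P[w]-\delta\operatorname{tr}P>\rho$.

We can write $P=\sum_kc_kP_{V_k}$ with $c_k\ge0$ and $\sum_kc_k\le1$. So some $k\ge1$ satisfies

$$|P_{V_k}w|^2>\delta k+\rho.$$

With (5.4), this gives $\delta(\dim V+k)\le|P_{V\oplus V_k}w|^2\le1$. The net contains a point $b$ with

$$|P_{V_k}w-b|^2\le\rho^2\le\rho|P_{V_k}w|^2.$$

Thus the node has a compatible child. Since the tree is finite, the procedure must stop with conclusion (b). It follows that conclusion (a) is reached only when it is true.

*Correctness of* (b). Suppose $\nu\le\rho$, and put $\Sigma=S-zz^T\succeq0$. The last inequality of (5.2) gives $\langle P_V,\Sigma\rangle\le\rho$. Also

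$$\Sigma\preceq2P_V\Sigma P_V+2P_{V^\perp}SP_{V^\perp}.$$

For $0\preceq T\preceq I$, put $T'=P_{V^\perp}TP_{V^\perp}$. Then $0\preceq T'\preceq P_{V^\perp}$ and $\operatorname{tr}T'\le\operatorname{tr}T$, so

$$\langle T,\Sigma\rangle-2\delta\operatorname{tr}T\le2\rho+2\big(\langle T',S\rangle-\delta\operatorname{tr}T'\big)\le4\rho.$$

Therefore $\Sigma_1=(\Sigma-2\delta I)_+$ has trace at most $4\rho$. The remainder $\Sigma_2=\Sigma-\Sigma_1$ has $\|\Sigma_2\|\le2\delta$ and $\|\Sigma_2\|_2^2\le2\delta$.

Let $\zeta$ be a centered Gaussian vector with covariance $\Sigma_2$, and put $v=z+\zeta$. Then $\mathbf E\,vv^T=S-\Sigma_1$. With $A_{m+1}=I$, let $\Delta$ be the largest of the quantities

$$\big|A_i[v]-\langle A_i,S-\Sigma_1\rangle\big|\quad(i\le m+1),\qquad|g_i\cdot\zeta|\quad(i\le m).$$

Each quadratic deviation is the sum of $2z\cdot A_i\zeta$ and $A_i[\zeta]-\langle A_i,\Sigma_2\rangle$. The centered normal variables $2z\cdot A_i\zeta$ and $g_i\cdot\zeta$ have variances at most $8\delta$ and $2\delta$, respectively. The usual bound for Gaussian maxima and Proposition 3 give

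$$\mathbf E\Delta\le4\sqrt{\delta\Lambda}+2\sqrt{\delta\Lambda}+2\sqrt{2\delta\Lambda}+4\delta\Lambda\le10\rho.$$

With probability at least $\frac12$ we have $\Delta\le20\rho$. In that event (5.2) gives

$$\Phi(v)\le24\rho,\qquad g_i\cdot v\le20\rho,\qquad|v|^2\ge1-24\rho\ge\tfrac12.$$

The vector $w=v/|v|$ then has the properties in (b). ∎

To apply this to $(\mathrm P_u)$, let $E$ be the common kernel of the equality constraint gradients at $x$. Let $I'$ consist of $0$ and the indices of the active inequalities. The critical cone is

$$W(u,x)=\{w\in E\mid\nabla f_i(x)\cdot w\le0\text{ for }i\in I'\}.$$

When $K^1(u,x)$ is nonempty and bounded, the following condition is sufficient for strict local optimality [15, 16]:

$$\max_{y\in K^1(u,x)}\nabla_x^2l(x,y)[w]>0\quad\text{for all nonzero }w\in W(u,x).\tag{5.5}$$

**Corollary 1.** *Suppose $K^1(u,x)$ is nonempty and contained in $\{y\mid|y|_1\le r\}$, as holds for some $r$ at a stationary point satisfying the Mangasarian–Fromovitz condition. Let $\kappa'>0$ bound $\|\nabla^2f_i(x)\|$ for $i=0,\dots,m$. For fixed $\epsilon\in(0,1]$, a number of semidefinite problems polynomial in $m$ and independent of $n$ suffices either to prove (5.5), or to prove that some unit vector $w\in E$ satisfies*

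$$\nabla f_i(x)\cdot w\le\epsilon|\nabla f_i(x)|\quad(i\in I'),\qquad\max_{y\in K^1(u,x)}\nabla_x^2l(x,y)[w]\le\epsilon(1+r)\kappa'.$$

**Proof.** Apply Theorem 5 to the $m+1$ forms $\nabla^2f_i(x)/\kappa'$ on $E$ and the polytope $\{(1,y)/(1+r)\mid y\in K^1(u,x)\}$. For the $g_i$, take the projections onto $E$ of the normalized nonzero gradients with $i\in I'$, and zero otherwise. ∎

There is also a global consequence. The exact methods of Barvinok [6] and of Grigoriev and Pasechnik [13] for quadratic systems are polynomial when the number of constraints is fixed. At fixed accuracy that restriction can be dropped.

**Corollary 2.** *For $i=1,\dots,m$ and $v\in\mathbf R^n$, let $q_i(v)=A_i[(v,1)]$, where the $A_i$ are arbitrary symmetric operators on $\mathbf R^{n+1}$ with $\|A_i\|\le1$. For fixed $\epsilon\in(0,\frac12]$, a number of semidefinite problems polynomial in $m$ and independent of $n$ suffices either to prove that the system*

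$$|v|\le1,\qquad q_i(v)\le0\quad(i=1,\dots,m)$$

*has no solution, or to prove that some $v$ has $|v|^2\le1+4\epsilon$ and $q_i(v)\le4\epsilon$ for all $i$.*

**Proof.** Add the form $(v',t)\mapsto|v'|^2-t^2$, and apply Theorem 5 with $Y$ the unit simplex and all $g_i=0$. Conclusion (a) excludes solutions. In case (b), the unit vector $(v',t)$ has $t^2\ge(1-\epsilon)/2\ge\frac14$, and $v=v'/t$ has the required properties. ∎
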